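# A short convergence proof for He and Yuan's corrected three-block ADMM

Claude

*Autonomous unpublished manuscript*

**Abstract** The alternating direction method of multipliers (ADMM) may diverge when applied directly to three blocks of variables. He and Yuan restored convergence by a linear correction with a constant step size, and analysed the resulting class of algorithms through a prediction-correction prototype. We give a short, self-contained proof of their results: contraction, convergence, the ergodic and nonergodic $O(1/t)$ rates, and the admissible step sizes. As in their analysis, a saddle point must exist and the last two coefficient matrices must have full column rank. For the prototype, under their convergence condition, everything follows from expanding one square. For the ADMM-based class, the multipliers met in one sweep form a quadrilateral, and the condition is verified by comparing a diagonal with the four sides. The norm matrix is never computed, and one scalar inequality yields all the step sizes that He and Yuan list. The limit of the iterates is part of a saddle point if and only if the first subproblem is solvable at that limit. This is automatic when the algorithm is defined from every starting point, and an example shows that it can fail otherwise.

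**Keywords** Convex programming · ADMM · Prediction-correction · Contraction · Convergence rate

**Mathematics Subject Classification** 90C25 · 90C33 · 65K05

## 1 Introduction

Problems in matrix recovery, statistics and imaging often ask for three structured components tied by one linear equation. They lead to the model

$$
\min\{\theta_1(x)+\theta_2(y)+\theta_3(z)\mid Ax+By+Cz=b,\ x\in\mathcal X,\ y\in\mathcal Y,\ z\in\mathcal Z\}. \tag{1.1}
$$

Here $\theta_i:\mathbb R^{n_i}\to\mathbb R$ are convex, $\mathcal X,\mathcal Y,\mathcal Z$ are nonempty closed convex sets, and $b\in\mathbb R^m$. We assume throughout that the Lagrangian of (1.1) has a saddle point, and in Sect. 6 that $B$ and $C$ have full column rank.

For two blocks, the standard method is the ADMM [3,4]. Its direct extension to (1.1) minimizes the augmented Lagrangian over $x$, $y$ and $z$ in turn and then updates the multiplier. This scheme can diverge [1], but it converges when followed by a Gaussian back substitution [5]. He and Yuan [8] embedded that correction in a class with a parameter $\tau\in[0,1]$ and a constant step size $\alpha$. Their main result has two parts.

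1. A prototype algorithm is contractive, convergent and has $O(1/t)$ rates when two matrices $H$ and $G$ are positive definite [8, Theorems 1, 2, 4–6].
2. The class meets this condition for $0<\alpha<\alpha(\tau)$, where $\alpha(0)=1$ and $\alpha(\tau)>1/(1+\tau)$ for $\tau>0$ [8, Theorems 7, 8].

The first part is proved in [8] by a four-point identity, a passage to the limit in a variational inequality, and a separate argument for the monotonicity of the residuals. The second part uses a formula for $H$ built from inverses of block matrices, an entrywise formula for $G$, and three separate definiteness tests.

Later work shortened some of these steps. He and Yuan [9] reduced the condition to two inequalities for a single matrix, which still have to be verified for each algorithm. Xue [12,13] obtained convergence and a pointwise rate for such schemes from the theory of metric resolvents and nonexpansive maps. For a related splitting, Latafat and Patrinos [10] expand the squared distance directly. They identify the limit by maximal monotonicity and treat the residuals by a second computation.

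Our purpose is to prove both parts with less work. For the first, we expand one square and obtain an inequality between any two steps of the method. Contraction, convergence, identification of the limit and monotonicity of the residuals correspond to four choices of the second step. No theory of monotone operators is needed. For the second, we use the four multipliers of one sweep as coordinates. Both quadratic forms in the condition then become sums of squares, and one Cauchy–Schwarz estimate, applied twice, covers every $\tau$ and every step size listed in [8].

Several ingredients are borrowed. The norm $\|\cdot\|_H$ and the choice of predictor are those of [8], and the reformulation in Sect. 3.2 is from [9]. Lemma 1 is an averagedness inequality of the kind used in Krasnosel'skii–Mann theory and in [12,13]. The summations in Sect. 5 go back to [6,7]. Formula (6.5) is a scalar form of a matrix decomposition in [8, Sect. 3.2], and a similar cyclic sum of squares appears in Malitsky and Tam [11, Lemma 4.3]. To our knowledge, the representation (6.6), the resulting verification of the condition, and the criterion (6.7) are new.

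One hypothesis needs care. To place the limit in the solution set, [8] tacitly uses a convergent subsequence of the predictors, including their $x$-components. We show that the limit is a solution exactly when the prediction step can be executed there. This covers the case treated in [8], as well as every algorithm that is defined from all starting points. Remark 3 shows that the conclusion can fail otherwise.

Section 2 fixes the notation and Sect. 3 recalls the prototype. Its convergence is proved in Sect. 4 and its rates in Sect. 5. Section 6 treats the ADMM-based class, and Sect. 7 concludes.

## 2 Preliminaries

### 2.1 Variational inequality reformulation

Write $u=(x,y,z)$, $w=(u,\lambda)$, $\theta(u)=\theta_1(x)+\theta_2(y)+\theta_3(z)$ and $\Omega=\mathcal X\times\mathcal Y\times\mathcal Z\times\mathbb R^m$. The Lagrangian and its gap are

$$
L(u,\lambda)=\theta(u)-\lambda^T(Ax+By+Cz-b),\qquad \Gamma(w',w)=L(u',\lambda)-L(u,\lambda').
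$$

The function $\Gamma$ is convex in its first argument, and $\Gamma(w',w)=-\Gamma(w,w')$. The set $\Omega^*$ of saddle points consists of the solutions of

$$
w^*\in\Omega,\qquad \Gamma(w^*,w)\le0\quad\forall w\in\Omega. \tag{2.1}
$$

As in all the proofs of [8], we use $\Omega^*\neq\emptyset$.

For comparison with [8], put $F(w)=(-A^T\lambda,-B^T\lambda,-C^T\lambda,Ax+By+Cz-b)$. Then

$$
\Gamma(w',w)=\theta(u')-\theta(u)+(w'-w)^TF(w),
$$

and $F(w)$ may be replaced by $F(w')$ in this formula.

### 2.2 Definitions

The *essential variable* $v$ is a fixed subvector of $w$; in Sect. 6 it is $(y,z,\lambda)$. Decorations carry over, so $\tilde v$ is the essential part of $\tilde w$. We put $\mathcal V^*=\{v^*\mid w^*\in\Omega^*\}$. The notation $H\succ0$ means that $H$ is symmetric and positive definite, and $\|v\|_H^2=v^THv$.

## 3 The prototype algorithm

### 3.1 Algorithm

Fix square matrices $Q$ and $M$, with $M$ nonsingular, and a number $\alpha>0$.

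**Definition 1** Let $s$ be any vector of the same dimension as $v$. A point $\tilde w\in\Omega$ is a *predictor at $s$*, with *residual* $d=s-\tilde v$, if

$$
\Gamma(\tilde w,w)\le(\tilde v-v)^TQd\qquad\forall w\in\Omega. \tag{3.1}
$$

By (2.1), the points that admit a predictor with zero residual are exactly the points of $\mathcal V^*$.

> **Prototype algorithm** [8, (3.1)]. Given $v^k$, find a predictor $\tilde w^k$ at $v^k$. With its residual $d^k=v^k-\tilde v^k$, set
> $$v^{k+1}=v^k-\alpha Md^k. \tag{3.2}$$
>
> **Convergence Condition** [8, (3.2)].
> $$H:=QM^{-1}\succ0,\qquad G:=Q^T+Q-\alpha M^THM\succ0.$$

### 3.2 An equivalent form of the condition

Following [9], put $D=M^TQ$. If $D\succ0$, then $M$ is automatically nonsingular. Since $D=M^THM$, the Convergence Condition is equivalent to

$$
D\succ0\quad\text{and}\quad \alpha<\bar\alpha:=\max\{\gamma\mid Q^T+Q\succeq\gamma D\}. \tag{3.3}
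$$

In that case $G=Q^T+Q-\alpha D\succeq(\bar\alpha-\alpha)D$.

## 4 Convergence

In this section and the next, the Convergence Condition holds, $\Omega^*\ne\emptyset$, and $\{v^k\}$ is any infinite sequence generated by the prototype. Since $HM=Q$, expanding the square gives, for all vectors $e$ and $d$,

$$
\begin{aligned}
\|e-\alpha Md\|_H^2&=\|e\|_H^2-2\alpha e^TQd+\alpha^2d^TDd\\
&=\|e\|_H^2-2\alpha(e-d)^TQd-\alpha\|d\|_G^2 .
\end{aligned}\tag{4.1}
$$

**Lemma 1** *If $d$ and $d'$ are residuals of predictors at $s$ and $s'$, then*

$$
\|(s-\alpha Md)-(s'-\alpha Md')\|_H^2\le\|s-s'\|_H^2-\alpha\|d-d'\|_G^2. \tag{4.2}
$$

*Proof* Test (3.1) for each predictor at the other one, and add. The gaps cancel, leaving $(\tilde v-\tilde v')^TQ(d-d')\ge0$. Since $\tilde v-\tilde v'=(s-s')-(d-d')$, it remains to apply (4.1) to $s-s'$ and $d-d'$. ∎

**Theorem 1** *For every $v^*\in\mathcal V^*$,*

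$$
\|v^{k+1}-v^*\|_H^2\le\|v^k-v^*\|_H^2-\alpha\|d^k\|_G^2. \tag{4.3}
$$

*Proof* Take $s=v^k$, $s'=v^*$ and $d'=0$ in (4.2). ∎

**Theorem 2** *The sequence $\{v^k\}$ converges. Its limit lies in $\mathcal V^*$ if and only if a predictor exists at the limit. In particular, the limit lies in $\mathcal V^*$ if a predictor exists at every point.*

*Proof* By (4.3), $\{v^k\}$ is bounded and $d^k\to0$. Choose a subsequence $v^{k_j}\to v^\infty$; then $v^{k_j+1}\to v^\infty$ too. Take $s=v^k$ and $s'=v^{k_j}$ in (4.2) and let $j\to\infty$. This gives $\|v^{k+1}-v^\infty\|_H\le\|v^k-v^\infty\|_H$, so $v^k\to v^\infty$.

If there is a predictor at $v^\infty$, with residual $d^\infty$, then (4.2) gives

$$
\alpha\|d^k-d^\infty\|_G^2\le\|v^k-v^\infty\|_H^2\to0 .
$$

Hence $d^\infty=0$ and $v^\infty\in\mathcal V^*$. Conversely, every point of $\mathcal V^*$ has a predictor. ∎

*Remark 1* The proof of [8, Theorem 2] takes a cluster point of $\{\tilde w^k\}$. If one exists, it is a predictor at $v^\infty$, because $\Omega$ is closed and both sides of (3.1) are continuous. Theorem 2 therefore contains that case.

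## 5 Worst-case convergence rate

### 5.1 The ergodic rate

**Theorem 3** *For $t\ge0$, the average $\bar w_t=\frac1{t+1}\sum_{k=0}^t\tilde w^k$ lies in $\Omega$ and satisfies*

$$
\Gamma(\bar w_t,w)\le\frac{\|v^0-v\|_H^2}{2\alpha(t+1)}\qquad\forall w\in\Omega. \tag{5.1}
$$

*Proof* Take $e=v^k-v$ and $d=d^k$ in (4.1), so that $e-d=\tilde v^k-v$. By (3.1),

$$
2\alpha\Gamma(\tilde w^k,w)\le\|v^k-v\|_H^2-\|v^{k+1}-v\|_H^2 .
$$

Sum over $k=0,\dots,t$ and use the convexity of $\Omega$ and of $\Gamma(\cdot,w)$. ∎

### 5.2 The nonergodic rate

**Theorem 4** *The sequence $\{\|Md^k\|_H\}$ is nonincreasing. With $c_0=\alpha(\bar\alpha-\alpha)>0$,*

$$
\|Md^t\|_H^2\le\frac{\|v^0-v^*\|_H^2}{c_0(t+1)}\qquad\forall t\ge0,\ v^*\in\mathcal V^*. \tag{5.2}
$$

*Proof* The choice $s=v^k$, $s'=v^{k+1}$ in (4.2) gives $\|v^{k+1}-v^{k+2}\|_H\le\|v^k-v^{k+1}\|_H$, which is the first claim. By Sect. 3.2, $\alpha\|d^k\|_G^2\ge c_0\|Md^k\|_H^2$. Now sum (4.3) over $k=0,\dots,t$ and bound each $\|Md^k\|_H$ below by $\|Md^t\|_H$. ∎

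## 6 The class of ADMM-based algorithms for (1.1)

Let $B$ and $C$ have full column rank, and put $B^\dagger=(B^TB)^{-1}B^T$ and $C^\dagger=(C^TC)^{-1}C^T$. Then $BB^\dagger$ and $P:=CC^\dagger$ are the orthogonal projections onto the ranges of $B$ and $C$. Fix $\beta>0$ and $\tau\in[0,1]$, and let

$$
L_\beta(x,y,z,\lambda)=L(u,\lambda)+\tfrac\beta2\|Ax+By+Cz-b\|^2 .
$$

> **ADMM-based algorithms** [8, (6.19)]. Given $v^k=(y^k,z^k,\lambda^k)$, compute
> $$\begin{aligned}\tilde x^k&\in\arg\min_{x\in\mathcal X}L_\beta(x,y^k,z^k,\lambda^k),\\ \tilde y^k&=\arg\min_{y\in\mathcal Y}L_\beta(\tilde x^k,y,z^k,\lambda^k),\\ \tilde z^k&=\arg\min_{z\in\mathcal Z}L_\beta(\tilde x^k,\tilde y^k,z,\lambda^k),\end{aligned}\tag{6.1}$$
> and then set
> $$\begin{aligned}y^{k+1}&=y^k-\alpha\big[(y^k-\tilde y^k)-(1-\tau)B^\dagger C(z^k-\tilde z^k)\big],\\ z^{k+1}&=z^k-\alpha\big[(z^k-\tilde z^k)+\tau C^\dagger B(y^k-\tilde y^k)\big],\\ \lambda^{k+1}&=\lambda^k-\alpha\beta(A\tilde x^k+B\tilde y^k+C\tilde z^k-b).\end{aligned}\tag{6.2}$$

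The $y$- and $z$-subproblems are strongly convex, so they always have unique solutions. One sweep passes through four multipliers: $\mu_0=\lambda^k$ and

$$
\begin{aligned}
\mu_1&=\lambda^k-\beta(A\tilde x^k+By^k+Cz^k-b),\\
\mu_2&=\lambda^k-\beta(A\tilde x^k+B\tilde y^k+Cz^k-b),\\
\mu_3&=\lambda^k-\beta(A\tilde x^k+B\tilde y^k+C\tilde z^k-b).
\end{aligned}
$$

Put $\tilde w^k=(\tilde x^k,\tilde y^k,\tilde z^k,\mu_1)$. To any vector $d=(d_y,d_z,d_\lambda)$ we attach

$$
p=\beta Bd_y,\qquad q=\beta Cd_z,\qquad r=d_\lambda-p-q. \tag{6.3}
$$

These three vectors vanish together only if $d=0$. For $d=d^k=v^k-\tilde v^k$ we have

$$
p=\mu_2-\mu_1,\qquad q=\mu_3-\mu_2,\qquad r=\mu_0-\mu_3,\qquad p+q+r=\mu_0-\mu_1 .
$$

These are the four sides of the quadrilateral $\mu_0\mu_1\mu_2\mu_3$, and $p+q$ is a diagonal. Define $Q$ and $M$ by

$$
\begin{aligned}
Qd&=\big(B^Tp,\ C^T(p+q),\ r/\beta\big),\\
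Md&=\big(d_y-(1-\tau)B^\dagger Cd_z,\ d_z+\tau C^\dagger Bd_y,\ r\big).
\end{aligned}\tag{6.4}
$$

They are the matrices (3.8) and (6.1) of [8]. With this $M$, the correction (6.2) is (3.2).

**Lemma 2** *For any $v^k$ at which (6.1) is solvable, $\tilde w^k$ is a predictor at $v^k$.*

*Proof* By the first-order optimality conditions of (6.1), the points $\tilde x^k$, $\tilde y^k$, $\tilde z^k$ minimize

$$
\theta_1(x)-\mu_1^TAx,\qquad\theta_2(y)-\mu_2^TBy,\qquad\theta_3(z)-\mu_3^TCz
$$

over $\mathcal X$, $\mathcal Y$, $\mathcal Z$, respectively. Since $\mu_2=\mu_1+p$ and $\mu_3=\mu_1+p+q$, adding the three inequalities gives, for $w\in\Omega$,

$$
L(\tilde u^k,\mu_1)-L(u,\mu_1)\le(\tilde y^k-y)^TB^Tp+(\tilde z^k-z)^TC^T(p+q).
$$

Adding the equality $L(\tilde u^k,\lambda)-L(\tilde u^k,\mu_1)=(\mu_1-\lambda)^Tr/\beta$ yields (3.1). ∎

**Lemma 3** *The matrix $D=M^TQ$ satisfies $D\succ0$, and for every $d$,*

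$$
2\beta\,d^TQd=\|p\|^2+\|q\|^2+\|r\|^2+\|p+q+r\|^2, \tag{6.5}
$$

$$
\beta\,d^TDd=\|p\|^2+(1-\tau)\|q\|^2+\|r\|^2+\tau\|P(p+q)\|^2. \tag{6.6}
$$

*Proof* By (6.4), $\beta d^TQd=p^Tp+q^T(p+q)+(p+q+r)^Tr$, which is (6.5). Next let $p',q',r'$ be attached to a second vector $d'$. Using $BB^\dagger p=p$, $Pq=q$ and $Pq'=q'$, we get

$$
\begin{aligned}
\beta(Md')^TQd&=\big(p'-(1-\tau)q'\big)^Tp+(q'+\tau Pp')^T(p+q)+r'^Tr\\
&=p'^Tp+(1-\tau)q'^Tq+\tau(p'+q')^TP(p+q)+r'^Tr .
\end{aligned}
$$

The last line is symmetric in $d$ and $d'$. So $D$ is symmetric and (6.6) holds. If (6.6) vanishes, then $p=r=0$. Its right side is then $\|q\|^2$, so $q=0$ and $d=0$. ∎

By (3.3), the Convergence Condition therefore holds exactly for $0<\alpha<\alpha(\tau)$, where $\alpha(\tau):=\bar\alpha$ is the number defined in [8, (6.12)]. To estimate it, we compare the diagonal in (6.6) with the sides in (6.5).

**Theorem 5** *Let $\tau\in[0,1]$ and $\alpha\in(0,1)$, and put $\delta=1-\alpha$ and $\sigma=\alpha\tau$. Then $\alpha<\alpha(\tau)$ whenever*

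$$
\kappa:=\frac{\delta(\delta+\sigma)}{2\delta+\sigma}+\frac{\delta}{1+\delta}>\sigma. \tag{6.7}
$$

*In particular, $\alpha(0)=1$, and $\alpha(\tau)>1/(1+\tau)$ for $\tau\in(0,1]$.*

*Proof* By Lemma 3, $\beta d^TGd=N-\sigma\|P(p+q)\|^2$, where

$$
N=\big[\delta\|p\|^2+(\delta+\sigma)\|q\|^2\big]+\big[\delta\|r\|^2+\|p+q+r\|^2\big].
$$

For $\rho_1,\rho_2>0$, the Cauchy–Schwarz inequality gives

$$
\rho_1\|f\|^2+\rho_2\|g\|^2\ge\frac{\rho_1\rho_2}{\rho_1+\rho_2}\|f+g\|^2, \tag{6.8}
$$

with equality when $\rho_1f=\rho_2g$. Apply this to the two paths joining the ends of the diagonal, $(f,g)=(p,q)$ and $(f,g)=(-r,\,p+q+r)$. We obtain $N\ge\kappa\|p+q\|^2\ge\kappa\|P(p+q)\|^2$. Under (6.7), it follows that

$$
\beta d^TGd\ge(1-\sigma/\kappa)N>0\qquad\text{for }d\ne0 .
$$

If $\tau=0$, then (6.7) holds for all $\alpha\in(0,1)$. At $\alpha=1$ the form $\beta d^TGd=\|p+q+r\|^2$ is only semidefinite, so $\alpha(0)=1$. If $\tau>0$ and $\alpha=1/(1+\tau)$, then $\delta=\sigma\le\frac12$, and $\kappa\ge\frac23\delta+\frac23\delta>\sigma$. ∎

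The sharper step sizes in [8, Table 1] are also instances of (6.7), as Table 1 shows.

**Table 1** Pairs $(\tau,\alpha)$ for which $\kappa>\sigma$

| $\tau$ | $1/5$ | $1/4$ | $1/3$ | $1/2$ | $2/3$ |
|---|---|---|---|---|---|
| $\alpha$ | $7/8$ | $6/7$ | $4/5$ | $3/4$ | $5/8$ |
| $\kappa$ | $61/306$ | $89/392$ | $23/75$ | $53/140$ | $1299/2464$ |
| $\sigma$ | $7/40$ | $3/14$ | $4/15$ | $3/8$ | $5/12$ |

**Theorem 6** *Suppose that $\Omega^*\neq\emptyset$, that $B$ and $C$ have full column rank, and that $\beta>0$, $\tau\in[0,1]$ and $0<\alpha<\alpha(\tau)$. Then every infinite sequence generated by (6.1)–(6.2) satisfies (4.3), (5.1) and (5.2), and $\{v^k\}$ converges. Its limit lies in $\mathcal V^*$ if and only if the $x$-subproblem is solvable at the limit. In particular, the limit lies in $\mathcal V^*$ if that subproblem is solvable at every point.*

*Proof* By Lemmas 2 and 3, Theorems 1–4 apply. If the $x$-subproblem is solvable at the limit, Lemma 2 supplies a predictor there, so the limit lies in $\mathcal V^*$. Conversely, let $w^*\in\Omega^*$. Then $x^*$ minimizes $L(\cdot,y^*,z^*,\lambda^*)$ over $\mathcal X$ and makes the penalty term zero, so it solves the $x$-subproblem at $v^*$. ∎

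The proof of the results of [8] is now complete. The following remarks are not needed for it.

*Remark 2* Suppose that the ranges of $B$ and $C$ share a vector $\xi\ne0$, as they do when $C=\pm I$. Choose multiples $p,q,r$ of $\xi$ with $p+q=\xi$ and with equality in both uses of (6.8). Then $\beta d^TGd=(\kappa-\sigma)\|\xi\|^2$. So in this case, for $\alpha\in(0,1)$, the criterion (6.7) is equivalent to the Convergence Condition. We make no claim of divergence when it fails.

*Remark 3* The $x$-subproblem is always solvable if, for instance, $A$ has full column rank or $\mathcal X$ is bounded. Chen, Sun and Toh [2] showed that ADMM subproblems can be unsolvable in general. Here, even solvability along the whole sequence is not enough. Take

$$
\theta_i=0,\qquad\mathcal X=\{x\in\mathbb R^2\mid x_1>0,\ x_1x_2\ge1\},\qquad\mathcal Y=\mathcal Z=\mathbb R,
$$

with $Ax=x_1$, $B=C=\beta=1$ and $b=0$. The point $x=(1,1)$, $y=-1$, $z=\lambda=0$ is a saddle point. From $v^k=(0,0,\lambda^k)$ with $\lambda^k>0$, the sweep gives $\tilde x_1^k=\lambda^k$ and $\tilde y^k=\tilde z^k=0$. Starting at $v^0=(0,0,1)$ with $\alpha\in(0,1)$, we thus get $v^k=(0,0,(1-\alpha)^k)\to0$. But $0\notin\mathcal V^*$, because $y=z=0$ forces $x_1=0$.

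*Remark 4* An implementation suggested in [8, Remark 4] stores $By^k$ and $Cz^k$ and omits the two projections from their update. In general this is a different iteration, but the same proof covers it. Sections 3–5 apply to any linear image $v$ of $w$, so we may take $v=(By,Cz,\lambda)$. For $d=(d_1,d_2,d_3)$ put $p=\beta d_1$, $q=\beta d_2$, $r=d_3-p-q$, and

$$
Qd=(p,\ p+q,\ r/\beta),\qquad Md=\big(d_1-(1-\tau)d_2,\ d_2+\tau d_1,\ r\big).
$$

Lemmas 2 and 3 then hold with both projections replaced by $I$, and (6.7) again implies the Convergence Condition.

## 7 Conclusions

We have reproved the convergence theory of [8] with the same norm, rates and step sizes. The analysis of the prototype reduces to the expansion (4.1). The analysis of the ADMM-based class reduces to the sums of squares (6.5) and (6.6) and the estimate (6.8). The argument also gives a necessary and sufficient condition for the limit to be a solution. It does not decide whether step sizes beyond $\alpha(\tau)$ can cause divergence.
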